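# A Dimension Dichotomy for Synchronization Parameters in Self-Triggered Distributed Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately $M$ agents can be coordinated through synchronization parameters whose increments lie in private, time-varying, compact convex sets. The agents start synchronized on a connected undirected graph of diameter $D$ and communicate asynchronously at least once every $N$ steps. Increments are bounded by $V$. A centralized planner with knowledge of the future is assumed able to keep neighbors within $\delta$ while leaving a margin $g\ge0$ in every set. Put $\varepsilon=\delta+NV$. A scalar parameter needs no margin: neighbors can be kept within $\varepsilon(\log_2D+2)+\delta+8NV$ for all time. On certain trees, no deterministic protocol improves this zero-margin bound by more than $8NV$. In every higher dimension and on every graph, the best worst-case mismatch over $K$ steps is $\min\{\sqrt{\varepsilon VK},\varepsilon V/g\}$ up to a factor $O(\log^3M)$, provided $g\le V/32$ and $K\ge4\varepsilon/V$. Thus, for general convex sets, bounded mismatch without margin is possible only in dimension one. The upper bounds are attained by a self-triggered predictive controller under a local invariance assumption.

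## I. Introduction

Formation problems for multi-agent systems are often split in two [1], [2]. Each agent follows a reference indexed by a synchronization parameter, and the agents make their parameters agree. The parameter is a scalar for motion along prescribed paths. It is a vector when, for example, it describes the position of a virtual structure [3].

Distributed model predictive control (DMPC) brings constraints into this architecture [4]. In [5], scalar parameters are exchanged at event-triggered instants. Chen [6] proposes a self-triggered scheme and analyzes its feasibility and tracking error, while agreement of the parameters is shown by simulation. In [7], exponential agreement is proved for prediction horizon one, from initial conditions for which the rate constraints remain inactive.

These works leave two questions open. How much mismatch is unavoidable when local constraints are active, change over time, and are unknown to the other agents? And does a one-dimensional parameter offer anything besides shorter messages?

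The closest results on the first question concern gradient clock synchronization. There, the offset between neighboring clocks must grow with the diameter $D$ [8], [9], and the optimal order is $\log D$ [10], [11]; see [12] for recent refinements. These upper bounds are for scalars and rely on a speed reserve. The base of their logarithm is essentially the ratio of the available speed-up to the drift, so they become void as the reserve vanishes. They also cannot be applied coordinatewise when a convex constraint couples the coordinates. On the second question, it is known that perpendicular pushes accumulate in balancing games [13]. Rote [14] showed that a pursuer with imprecise observations can fall arbitrarily far behind an equally fast target in the Euclidean plane. Neither work concerns networks.

This paper answers both questions for deterministic protocols and synchronized initial conditions. The benchmark is a centralized planner that knows all future constraints. The main contributions are as follows.

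1. For scalar parameters, we prove a logarithmic bound with no margin at all. It is optimal up to an additive $8NV$ on three-armed trees whose diameter is a power of two. Two variants lose a constant factor: one needs to know only $D$, and the other sends only $O(\log D)$ numbers per trigger.
2. For vector parameters, we construct a coordinator whose mismatch grows only polylogarithmically with the number of agents, on every connected graph and in every dimension. It needs a positive margin or a finite horizon, and it uses knowledge of the graph and messages of polynomial size.
3. For small margins and long horizons, we show that this coordinator is optimal up to $O(\log^3M)$ in every dimension $p\ge2$. Without margin, the worst-case mismatch is unbounded even for two agents that could have stayed exactly synchronized.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\|x\|_P^2=x^TPx$, and $\mathbb B_r$ is the closed ball of radius $r$ about the origin. The Minkowski sum is $\oplus$. We write $\log=\log_2$, $H_d=\sum_{r=1}^d1/r$, and $\operatorname{sgn}x=x/\|x\|$ with $\operatorname{sgn}0=0$. The constants $c_0,c_1$ are absolute.

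## II. Preliminaries and Problem Statements

### A. Problem Formulation

Consider $M\ge2$ agents on a connected undirected graph $G$, with neighbor sets $\mathcal N_i$, hop distances $d_{ij}$ and diameter $D$. Agent $i$ has a tracking error $e_i$ and a synchronization parameter $s_i\in\mathbb R^p$:

$$e_i(k+1)=f_i(e_i(k),u_i(k))+w_i(k),\qquad u_i(k)\in\mathbb U_i,\quad w_i(k)\in\mathbb W_i,$$

$$s_i(k+1)=s_i(k)+v_i(k),\qquad v_i(k)=h_i(u_i(k),k)\in C_i(k),\qquad s_i(0)=0.\tag{1}$$

The set $C_i(k)\subseteq\mathbb B_V$, where $V>0$, is nonempty, compact and convex. It contains the increments available to agent $i$, after any commonly known nominal pace has been subtracted. It is exogenous, private, and may vary arbitrarily with $k$.

The *geometric task* is to keep $e_i(k)$ in a prescribed set $\mathbb E_i$. The *dynamic task* is to keep small the mismatch

$$E(K)=\sup_{k\le K}\ \max_{i,\ j\in\mathcal N_i}\|s_i(k)-s_j(k)\|,\qquad K\in\{1,2,\dots,\infty\}.$$

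The next assumption says that every increment in $C_i(k)$ is compatible with the geometric task. It concerns one agent at a time.

**Assumption 1.** There is a set $\Omega_i\subseteq\mathbb E_i$ containing $e_i(0)$ with the following property. For all $k$, $e\in\Omega_i$ and $v\in C_i(k)$, some $u\in\mathbb U_i$ satisfies $h_i(u,k)=v$ and $f_i(e,u)\oplus\mathbb W_i\subseteq\Omega_i$.

**Definition 1.** Let $\delta\ge0$ and $0\le g\le V$. The sets $C_i(k)$ are *$(\delta,g)$-feasible up to $K$* if there are sequences $z_i$ with $z_i(0)=0$ such that

$$(z_i(k+1)-z_i(k))\oplus\mathbb B_g\subseteq C_i(k)\quad(k<K),$$

$$\|z_i(k)-z_j(k)\|\le\delta\quad(j\in\mathcal N_i,\ k\le K).$$

We call $z$ a *benchmark* and $g$ its *margin*.

For $g=0$, the least such $\delta$ is the optimal mismatch of a centralized planner that knows the future. The agents do not know $z$.

**Definition 2.** A *schedule* gives each agent triggering instants $0=k_i^0<k_i^1<\cdots$ with gaps at most $N$. At a triggering instant $k$, agent $i$ knows its own past, its own sets up to time $k+N-1$, and all messages broadcast by its neighbors before $k$. It then fixes its increments until its next trigger and broadcasts a message.

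A *protocol* is a deterministic rule for these choices. It may depend on $G,V,N,\delta,g,K$ and may use unlimited memory and message length. Let $\mathcal E_p$ be the infimum over protocols of the supremum of $E(K)$ over all schedules and all $(\delta,g)$-feasible sets.

Throughout, we put

$$\varepsilon=\delta+NV,\qquad\omega=4NV,\qquad L=\lceil\log D\rceil+1,\qquad y_i=s_i-z_i.$$

### B. Optimal Control Problem

At a triggering instant $k$, a coordinator supplies a direction $\pi_i\in\mathbb R^p$. For $1\le m\le N$, problem **OCP$_i(m)$** is

$$\min_u\ \sum_{\tau=0}^{m-1}\big(\|\tilde e(\tau)\|_{Q_i}^2+\|u(\tau)\|_{R_i}^2\big)+\|\tilde e(m)\|_{P_i}^2$$

with positive definite weights, subject to, for $0\le\tau<m$,

$$\tilde e(0)=e_i(k),\qquad\tilde e(\tau+1)=f_i(\tilde e(\tau),u(\tau)),\qquad u(\tau)\in\mathbb U_i,$$

$$X(0)=\{e_i(k)\},\quad X(\tau+1)=f_i(X(\tau),u(\tau))\oplus\mathbb W_i\subseteq\mathbb E_i,\quad X(m)\subseteq\Omega_i,\tag{2}$$

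$$h_i(u(\tau),k+\tau)\in\arg\max_{v\in C_i(k+\tau)}\langle\pi_i,v\rangle.\tag{3}$$

Only feasibility is used below, so any feasible solution may be applied.

**Remark 1.** Constraint (2) is a standard robust tube. Constraint (3) takes the place of the quadratic coupling cost in [5], [6] and follows Blackwell's idea of responding to a direction [15]. Together with Definition 1, it gives

$$\langle\pi_i,\ y_i(k+1)-y_i(k)\rangle\ge g\|\pi_i\|\tag{4}$$

at every step $k<K$, where $\pi_i$ is the direction chosen at the latest trigger.

## III. Self-Triggering Mechanism

The open-loop phase $m_i^t$ is the largest $m\le N$ for which OCP$_i(m)$ is feasible at $k_i^t$, and $k_i^{t+1}=k_i^t+m_i^t$. The synchronization bounds will hold for every schedule, so any earlier trigger is also allowed. It remains to choose $\pi_i$.

### A. Scalar Parameters

Let $p=1$. At a trigger $k$, agent $i$ sets $\bar s_i^0=\underline s_i^0=s_i(k)$ and computes, for $1\le r\le D$,

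$$\bar s_i^r=\max\Big\{s_i(k),\max_{j\in\mathcal N_i}\bar s_j^{r-1}\Big\},\qquad\underline s_i^r=\min\Big\{s_i(k),\min_{j\in\mathcal N_i}\underline s_j^{r-1}\Big\}.$$

The neighbors' values come from their latest messages, and missing messages count as zero. Put $A_r^+=\bar s_i^r-s_i(k)$ and $A_r^-=s_i(k)-\underline s_i^r$.

**Rule 1.** Let $\Theta_r=\varepsilon r\log(2D/r)+\omega$. Take the smallest $r$ with $\max\{A_r^+,A_r^-\}>\Theta_r$ and set $\pi_i=\operatorname{sgn}(A_r^+-A_r^-)$. If there is no such $r$, set $\pi_i=0$.

**Rule 2.** Set $\pi_i=\operatorname{sgn}\big(\max_rA_r^+/r-\max_rA_r^-/r\big)$.

Rule 2 uses neither $\delta$, $N$ nor $V$. It takes the sign of an estimated nonlocal infinity Laplacian, an operator studied in [16].

The third rule exchanges only the following $2L$ numbers, for $1\le\ell\le L$:

$$\bar q_i^\ell=\max\Big\{s_i(k),\max_{j\in\mathcal N_i}\bar q_j^\ell-(2\ell-1)\varepsilon\Big\},$$

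$$\underline q_i^\ell=\min\Big\{s_i(k),\min_{j\in\mathcal N_i}\underline q_j^\ell+(2\ell-1)\varepsilon\Big\}.$$

Put $B_\ell^+=\bar q_i^\ell-s_i(k)$, $B_\ell^-=s_i(k)-\underline q_i^\ell$ and $\gamma_\ell=4\varepsilon D2^{-\ell}+2\omega$.

**Rule 3.** Take the largest $\ell$ with $\max\{B_\ell^+,B_\ell^-\}>\gamma_\ell-\omega$ and set $\pi_i=\operatorname{sgn}(B_\ell^+-B_\ell^-)$. If there is no such $\ell$, set $\pi_i=0$.

**Lemma 1.** Let $z$ be a benchmark. At every trigger $k\le K$ of agent $i$, with $y$ evaluated at $k$,

$$\Big|A_r^\pm-\max_{j:\,d_{ij}\le r}\pm(y_j-y_i)\Big|\le\varepsilon r,\tag{5}$$

$$\max_j\{\pm(y_j-y_i)-2\ell\varepsilon d_{ij}\}\le B_\ell^\pm\le\max_j\{\pm(y_j-y_i)-2(\ell-1)\varepsilon d_{ij}\}.\tag{6}$$

*Proof.* Each neighbor's latest message was sent in $[k-N,k-1]$. For $k=0$, regard the zero values as messages sent at time $-1$, with $s(-1)=0$. Every $s_j$ changes by at most $NV$ between the sending time and $k$.

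The graph ball of radius $r$ about $i$ is the union of $\{i\}$ and the balls of radius $r-1$ about its neighbors. Induction on $r$ therefore gives

$$\Big|\bar s_i^r-\max_{d_{ij}\le r}s_j(k)\Big|\le NVr.$$

For $j\in\mathcal N_i$ we have $d_{il}\le1+d_{jl}$, with equality for a suitable $j$ when $l\ne i$. Induction on $k$ therefore gives

$$\max_j\{s_j(k)-((2\ell-1)\varepsilon+NV)d_{ij}\}\le\bar q_i^\ell\le\max_j\{s_j(k)-((2\ell-1)\varepsilon-NV)d_{ij}\}.$$

Since $|z_i-z_j|\le\delta d_{ij}$, the claims with the plus sign follow. The others are symmetric. ∎

### B. Vector Parameters

For general $p$, we build a system of virtual springs on hierarchical partitions of the graph. A *hierarchy* is a sequence of partitions $\mathcal P_0,\dots,\mathcal P_L$ of the agents, each refining the next. Here $\mathcal P_0$ consists of singletons, $\mathcal P_L$ has one cluster, and clusters of $\mathcal P_\ell$ have diameter at most $2^\ell$ in $G$. Let $\ell(i,j)$ be the first level at which $i$ and $j$ share a cluster.

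Fakcharoenphol, Rao and Talwar [17] construct a random hierarchy for which the expectation of $2^{\ell(i,j)}$ is at most $c_0d_{ij}\log M$ for all $i\ne j$.

**Lemma 2.** There are $\nu=16M^4$ hierarchies over which the average of $2^{\ell(i,j)}$ is at most $c_0\log M+1$ for every edge $\{i,j\}$.

*Proof.* Take $\nu$ independent samples. Since $2^{\ell(i,j)}\le2^L<4M$, Chebyshev's inequality bounds the failure probability for one edge by $M^{-2}$. There are fewer than $M^2$ edges. ∎

Regard each hierarchy as a tree of depth $L$ whose nodes are its clusters. Every node $a$ is hosted by an agent $o(a)$ in its cluster. A non-root node $a$ at level $\ell$ has a parent $a^+$ and a length $\lambda_a=2^{\ell+1}$, so that $d_{o(a)o(a^+)}\le\lambda_a$. Agent $i$ hosts a set $\mathcal L_i$ of $\nu$ leaves, one in each tree. Define

$$\kappa=\min\Big\{11\sqrt{\varepsilon VK},\ \frac{456\,\varepsilon VL}{g}\Big\},\qquad\psi_a(\xi)=\cosh\frac{\|\xi\|}{\kappa\lambda_a}.\tag{7}$$

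Each node carries a variable $x_a(k)\in\mathbb R^p$, equal to zero for $k\le0$. Every message relays the newest time-stamped values of these variables known to its sender. By induction on distance, the value $\hat x_b$ known at a trigger $k$ to an agent $d$ hops from $o(b)$ has time stamp at least $k-Nd$.

At its trigger, the host of $a$ computes the force

$$\hat F_a=-\nabla\psi_a(x_a-\hat x_{a^+})+\sum_{b:\,b^+=a}\nabla\psi_b(\hat x_b-x_a),\tag{8}$$

where the first term is absent for a root. Agent $i$ then sets

$$\pi_i=\frac1\nu\sum_{a\in\mathcal L_i}\hat F_a,\qquad n_a=\operatorname{sgn}(\hat F_a-\pi_i)\ \ (a\in\mathcal L_i),\qquad\bar n_i=\frac1\nu\sum_{a\in\mathcal L_i}n_a.\tag{9}$$

These quantities are held during the open-loop phase, in which

$$x_a(k+1)-x_a(k)=\begin{cases}2V\operatorname{sgn}\hat F_a,&a\text{ not a leaf},\\ v_i(k)+V(n_a-\bar n_i),&a\in\mathcal L_i.\end{cases}\tag{10}$$

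Every node moves by at most $3V$ per step, and $s_i$ always equals the average of $x_a$ over $\mathcal L_i$.

**Lemma 3.** Let $z$ be a benchmark with margin $g$. Put $y_a=x_a-z_{o(a)}$ and $\Delta_a=y_a(k+1)-y_a(k)$. For every $k<K$,

$$\|\Delta_a\|\le4V,\qquad\sum_a\langle\hat F_a,\Delta_a\rangle\ge g\sum_a\|\hat F_a\|.$$

*Proof.* Each $z_i$ moves by at most $V$ per step, which gives the first bound. For a non-leaf node, $\langle\hat F_a,\Delta_a\rangle\ge V\|\hat F_a\|\ge g\|\hat F_a\|$. For the leaves of agent $i$, (4) and (9) give

$$\begin{aligned}\sum_{a\in\mathcal L_i}\langle\hat F_a,\Delta_a\rangle&=\nu\langle\pi_i,y_i(k+1)-y_i(k)\rangle+V\sum_{a\in\mathcal L_i}\langle\hat F_a-\pi_i,n_a\rangle\\&\ge g\sum_{a\in\mathcal L_i}\big(\|\pi_i\|+\|\hat F_a-\pi_i\|\big).\end{aligned}$$

The triangle inequality completes the proof. ∎

**Algorithm 1** (agent $i$ at instant $k_i^t$).

1. Measure $e_i$ and read the neighbors' latest messages.
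2. Compute $\pi_i$ by one of Rules 1–3 if $p=1$, or by (8) and (9) for general $p$.
3. Determine $m_i^t$ and solve OCP$_i(m_i^t)$.
4. Broadcast the quantities used by the chosen coordinator.
5. Apply the $m_i^t$ inputs, updating (10) if it is in use, and return to step 1.

**Remark 2.** The hyperbolic cosine potential goes back to [13]. Moving along local potential differences is the backpressure principle [18], and exponential potentials on trees are used for flow computation in [19]. The point of (9) and (10) is that only the average of an agent's leaves is tied to its physical parameter. The trees therefore cannot hold tension against each other without some node being able to release it.

## IV. Feasibility and Stability Analysis

We first record feasibility, which is standard. We then prove the two upper bounds and the matching lower bounds.

**Theorem 1.** Under Assumption 1, Algorithm 1 is feasible at every trigger, and $e_i(k)\in\mathbb E_i$ for all $k$.

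*Proof.* If $e_i(k_i^t)\in\Omega_i$, apply Assumption 1 to a maximizer in (3). This shows that OCP$_i(1)$ is feasible. By (2), the error stays in $\mathbb E_i$ during the open-loop phase and lies in $\Omega_i$ at the next trigger. Induction completes the proof. ∎

**Theorem 2.** Let $p=1$, let Assumption 1 hold, and let the sets be $(\delta,0)$-feasible up to $K\le\infty$. On every connected graph and for every schedule,

$$E(K)\le\begin{cases}\varepsilon(\log D+2)+\delta+8NV&\text{under Rule 1},\\(2\delta+6NV)H_D+\delta+4NV&\text{under Rule 2},\\2\varepsilon(\lceil\log D\rceil+2)+\delta+8NV&\text{under Rule 3}.\end{cases}$$

*Proof.* Let $\varphi$ be positive and nondecreasing on the positive integers. Call an instant *safe* if $|y_i-y_j|\le\varphi(d_{ij})$ for all $i\ne j$. Suppose that a rule has the following property.

**(P)** If agent $i$ triggers at a safe instant and $y_i-y_j>\varphi(d_{ij})-\omega$ for some $j\ne i$, then $\pi_i=-1$.

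Each rule is odd under $s\mapsto-s$. Hence (P) also gives $\pi_i=+1$ when $y_j-y_i>\varphi(d_{ij})-\omega$.

We claim that every instant up to $K$ is then safe. Instant $0$ is safe. Let $k+1$ be the first unsafe instant, with $y_i(k+1)-y_j(k+1)>\varphi(d_{ij})$. This difference changes by at most $4V$ per step. The latest triggers of $i$ and $j$ up to time $k$ occurred no earlier than $k+1-N$. At both of them, the difference therefore exceeded $\varphi(d_{ij})-\omega$.

Thus $\pi_i=-1$ and $\pi_j=+1$ at step $k$. By (4), $y_i-y_j$ does not increase in that step, which contradicts the safety of $k$. Consequently,

$$E(K)\le\varphi(1)+\delta.\tag{11}$$

It remains to verify (P) with a suitable $\varphi$ for each rule. Assume its hypothesis and write $d=d_{ij}$. If $d_{il}\le r$, safety gives $y_l-y_j\le\varphi(d+r)$. Then (5) yields

$$A_d^->\varphi(d)-\omega-\varepsilon d,\qquad A_r^+<\varphi(d+r)-\varphi(d)+\omega+\varepsilon r.\tag{12}$$

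*Rule 1.* Let $\chi(x)=x\log(4D/x)$ on $(0,D]$ and $\chi(x)=2D$ for $x\ge D$. This function is concave and nondecreasing. Take $\varphi=\varepsilon\chi+2\omega$. For $r\le d$,

$$\chi(d+r)-\chi(d)\le\chi(2r)-\chi(r)\le r\log(D/r).$$

The last step is an equality if $2r\le D$. Otherwise it holds because $x\log(4D/x)\ge2D$ on $[D,2D]$, by concavity.

Now (12) gives $A_d^->\Theta_d$ and $A_r^+<\Theta_r$ for all $r\le d$. The radius selected by Rule 1 is therefore at most $d$, and $\pi_i=-1$.

*Rule 2.* Put $\mu=2\varepsilon+\omega$. Take $\varphi(d)=\mu d(1+H_D-H_d)+\omega$ for $d\le D$, and extend it as a constant beyond $D$. For $d\le D$ we have $\varphi(d+1)-\varphi(d)=\mu(H_D-H_d)$, which is nonnegative and nonincreasing. By (12), for every $r$,

$$A_r^+/r<\mu(H_D-H_d)+\omega+\varepsilon<A_d^-/d.$$

Hence $\pi_i=-1$.

*Rule 3.* Take $\varphi(d)=\min_{1\le\ell\le L}(2\ell\varepsilon d+\gamma_\ell)$. For $d\le D$ we also have $\varphi(d)\le2\varepsilon D+\gamma_1=\gamma_0$. Let $\ell$ attain the minimum at $d=d_{ij}$. By (6), $B_\ell^->\gamma_\ell-\omega$.

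Suppose that $B_{\ell'}^+>\gamma_{\ell'}-\omega$ for some $\ell'\ge\ell$. By (6), some agent $l$ then satisfies

$$y_l-y_j>2\ell\varepsilon d+2(\ell'-1)\varepsilon d_{il}+\gamma_\ell+\gamma_{\ell'}-2\omega.$$

If $\ell'>\ell$, the right side is at least $2\ell\varepsilon d_{lj}+\gamma_\ell$. If $\ell'=\ell$, it is at least $2(\ell-1)\varepsilon d_{lj}+\gamma_{\ell-1}$, because $2\gamma_\ell-2\omega=\gamma_{\ell-1}$. Both cases contradict safety. Hence $\pi_i=-1$.

Finally, apply (11). For Rule 3, use $\varphi(1)\le2L\varepsilon+\gamma_L\le2(L+1)\varepsilon+2\omega$. ∎

**Remark 3.** Invariants with a logarithmic modulus appear in [10], [11], where a speed reserve lets lagging clocks catch up. The proof above requires no catching up. It uses only that an agent near the boundary of the invariant set can identify the direction that does no harm. Since Rule 2 does not use $\delta$, its bound holds for every $K$ with $\delta$ equal to the centralized optimum up to time $K$.

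**Theorem 3.** Let $p\ge1$, let Assumption 1 hold, and let the sets be $(\delta,g)$-feasible up to $K\ge\varepsilon/V$, where $g>0$ or $K<\infty$. On every connected graph and for every schedule, the coordinator (7)–(10) achieves

$$E(K)\le c_1(\log M)^2\min\Big\{\sqrt{\varepsilon VK},\ \frac{\varepsilon V\log(2D)}{g}\Big\}.$$

*Proof.* The hypotheses give $\kappa\ge6\varepsilon$. For each non-root node $b$, let $\xi_b=y_b-y_{b^+}$, and let $n$ be the number of such nodes. Define

$$\Phi=\sum_b\psi_b(\xi_b),\qquad\Psi=\sum_b\frac{\psi_b(\xi_b)}{\lambda_b},\qquad F_a=-\nabla_{y_a}\Phi.$$

Then $\Phi(0)=n$ and $2^{-L}\Phi\le\Psi\le\Phi/2$.

The Hessian of $\psi_b$ has norm at most $\psi_b/(\kappa\lambda_b)^2$, and $\cosh(t+1)\le3\cosh t$ for $t\ge0$. Hence

$$\|\nabla^2\psi_b(\xi)\|\le\frac{3\psi_b(\xi_b)}{(\kappa\lambda_b)^2}\qquad\text{whenever }\|\xi-\xi_b\|\le\kappa\lambda_b.\tag{13}$$

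*Step 1: Error in the forces.* Consider the argument of $\nabla\psi_b$ that either endpoint of the edge $(b,b^+)$ uses in (8) at step $k$. It is formed from values whose ages are at most $N$ and $N+N\lambda_b$. Also, $\|z_{o(b)}-z_{o(b^+)}\|\le\delta\lambda_b$. Since $\lambda_b\ge2$, this argument differs from $\xi_b(k)$ by at most

$$3VN(2+\lambda_b)+\delta\lambda_b\le6\varepsilon\lambda_b\le\kappa\lambda_b.$$

Apply (13) at both endpoints of every edge to obtain

$$\sum_a\|\hat F_a-F_a\|\le36\varepsilon\Psi/\kappa^2.\tag{14}$$

*Step 2: Change of the potential.* In one step, $\xi_b$ moves by at most $8V\le\kappa\lambda_b$. By (13), the Taylor remainder of $\Phi$ is at most

$$\sum_b\frac{96V^2\psi_b(\xi_b)}{(\kappa\lambda_b)^2}\le\frac{48\varepsilon V\Psi}{\kappa^2}.$$

Lemma 3, (14) and $g\le V$ now give

$$\begin{aligned}\Phi(k+1)-\Phi(k)&\le-\sum_a\langle F_a,\Delta_a\rangle+48\varepsilon V\Psi/\kappa^2\\&\le-g\sum_a\|\hat F_a\|+192\varepsilon V\Psi/\kappa^2\\&\le-g\sum_a\|F_a\|+228\varepsilon V\Psi/\kappa^2.\end{aligned}\tag{15}$$

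*Step 3: Tension produces force.* The sum of $F_a$ over the subtree rooted at $b$ telescopes to $-\nabla\psi_b(\xi_b)$. Each node belongs to at most $L$ such subtrees. Using $\sinh t\ge\cosh t-1$, we get

$$L\sum_a\|F_a\|\ge\sum_b\|\nabla\psi_b(\xi_b)\|\ge\frac{\Psi-n/2}{\kappa}.\tag{16}$$

*Step 4: Bound on the potential.* If $\kappa=456\varepsilon VL/g$, then (15) and (16) give

$$\Phi(k+1)-\Phi(k)\le-\frac{g}{2\kappa L}(\Psi-n).$$

Thus $\Phi$ does not increase when $\Phi\ge2^Ln$, and it never increases by more than $n$ in one step.

If $\kappa=11\sqrt{\varepsilon VK}$, then (15) gives $\Phi(k+1)\le(1+1/K)\Phi(k)$, so $\Phi\le3n$ up to time $K$.

In both cases, $\Phi\le(2^L+1)n$. Therefore

$$\|\xi_b\|\le\kappa\lambda_b\Lambda,\qquad\Lambda=\ln\big(2(2^L+1)n\big)=O(\log M),$$

where we used $n\le\nu ML$ and $2^L<4M$.

*Step 5: Return to the agents.* Let $i$ and $j$ be neighbors. In each tree, the values $y_a$ at their two leaves differ by at most

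$$2\kappa\Lambda\sum_{\ell<\ell(i,j)}2^{\ell+1}\le4\kappa\Lambda\,2^{\ell(i,j)}.$$

Since $y_i$ is the average of $y_a$ over $\mathcal L_i$, Lemma 2 gives

$$\|s_i-s_j\|\le\delta+4\kappa\Lambda(c_0\log M+1).$$

The claim follows from $\delta\le\kappa$ and $L\le2\log(2D)$. ∎

The lower bounds apply to all protocols in Definition 2. Part (a) adapts the subdivision argument of [8], [10]. Part (b) uses perpendicular pushes, as in [13], [14].

**Theorem 4.**

(a) Let $p=1$, $g=0$ and $K=\infty$. Let $D\ge2$ be a power of two, and let $G$ consist of three paths of length $D/2$ joined at a common endpoint. Then

$$\mathcal E_1\ge\varepsilon(\log D+2)+\delta.$$

(b) Let $p\ge2$, $g\le V/32$ and $K\ge4\varepsilon/V$. On every connected graph,

$$\mathcal E_p\ge\min\Big\{\frac{\sqrt{\varepsilon VK}}{8},\ \frac{\varepsilon V}{256g}\Big\}.$$

*Proof.* Let all agents trigger at the multiples of $N$, and call each interval of $N$ steps a block. A change in one agent's sets, starting in a given block, cannot affect an agent $d$ hops away during the first $d$ blocks.

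We construct the sets and the benchmark in rounds. Each round starts and ends with all $z_i$ equal. Since the protocol is deterministic, choices based on its behavior define a fixed instance.

(a) Take distinct agents $i,j,l$ and an integer $h\ge1$ with $d_{li},d_{lj}\ge h$. We show that one round can produce

$$\max\{|s_l-s_i|,|s_l-s_j|\}\ge\tfrac12|s_i-s_j|+\varepsilon h\tag{17}$$

without changing $s_i-s_j$.

For each agent $a$, let $\eta_a=\min\{d_{ai},d_{aj},h\}$. Let $T$ be a positive multiple of $N$ with $TV\ge\delta h$. For a sign $\sigma\in\{-1,1\}$, use three phases.

1. For $T$ steps, $C_i=C_j=\{0\}$ and all other sets are $[-V,V]$. Each $z_a$ moves by $\sigma\delta\eta_a/T$ per step.
2. For $Nh$ steps, $C_i=C_j=\{\sigma V\}$ and all other sets are $[-V,V]$. Each $z_a$ moves by $\sigma V$ per step.
3. For $T$ steps, $C_a=\{-\sigma\delta\eta_a/T\}$ for every $a$, and $z_a$ moves accordingly.

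This is a valid benchmark because $\eta$ differs by at most one between neighbors. The motion of agent $l$ in the first two phases does not depend on $\sigma$. Hence, at the end of the round,

$$s_l-\tfrac12(s_i+s_j)=x-\sigma(NV+\delta)h,$$

with $x$ independent of $\sigma$. One choice of $\sigma$ makes the absolute value at least $\varepsilon h$, which proves (17).

The three tips of $G$ are at mutual distance $D$. Apply (17) to them $t$ times with $h=D$, always taking $i,j$ to be the pair with the largest difference. Two tips then differ by at least $2\varepsilon D(1-2^{-t})$.

Next apply (17) with $l$ the midpoint between the current pair, and keep the half with the larger difference. Each such round halves the distance and increases the difference per hop by at least $\varepsilon$. After $\log D$ rounds, two neighbors differ by at least $\varepsilon(\log D+2-2^{1-t})$.

Finally, use singleton sets to advance the leading one of these two agents by $\delta$ while all others stand still, and use $\{0\}$ thereafter. The benchmark remains valid. Letting $t\to\infty$ proves (a).

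(b) Fix neighbors $l,j$ and put $\zeta=s_l-s_j$. Let $T=N\lceil2\delta/(NV)\rceil$. At the start of a round, choose a unit vector $\theta$ perpendicular to $\zeta$, and let $I=\{t\theta:|t|\le V/2\}$. For a sign $\sigma$, use the following phases, omitting the first and third if $\delta=0$.

1. For $T$ steps, $C_l=I\oplus\mathbb B_g$ and all other sets are $\mathbb B_g$. Only $z_l$ moves, by $\sigma\delta\theta/T$ per step.
2. For $N$ steps, $C_l=I\oplus\mathbb B_g$ and all other sets are $(\sigma V\theta/2)\oplus\mathbb B_g$. Every $z_a$ moves by $\sigma V\theta/2$ per step.
3. For $T$ steps, $C_l=(-\sigma\delta\theta/T)\oplus\mathbb B_g$ and all other sets are $\mathbb B_g$. Only $z_l$ moves, by $-\sigma\delta\theta/T$ per step.

All sets lie in $\mathbb B_V$, and $z$ is a benchmark with tolerance $\delta$ and margin $g$. A round lasts $2T+N\le4\varepsilon/V$ steps. Repeat rounds while they fit within the horizon, and then give every agent $\mathbb B_g$.

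The motion of agent $l$ in the first two phases is independent of $\sigma$. A round therefore changes $\zeta$ into

$$\zeta'=\zeta+\big(x-\sigma(\delta+NV/2)\big)\theta+\rho,\qquad\|\rho\|\le\bar\rho:=8g\varepsilon/V\le\varepsilon/4,$$

with $x$ independent of $\sigma$. Choose $\sigma$ so that the coefficient of $\theta$ has absolute value at least $\varepsilon/2$. Since $\theta\perp\zeta$,

$$\|\zeta\|^2+\varepsilon^2/4\le\|\zeta'-\rho\|^2\le\|\zeta'\|^2+2\bar\rho\|\zeta'\|+\varepsilon^2/16.$$

If $E(K)>\varepsilon V/(256g)$, we are done. Otherwise $2\bar\rho\|\zeta'\|\le\varepsilon^2/16$, so every round increases $\|\zeta\|^2$ by at least $\varepsilon^2/8$. At least $KV/(8\varepsilon)$ rounds are completed. Hence $E(K)^2\ge\varepsilon VK/64$. ∎

Assumption 1 is needed only to realize (3), and a protocol in Definition 2 may select the maximizer directly. Theorems 2–4 therefore give the dichotomy.

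**Corollary 1.** For $g=0$ and $K=\infty$, on every connected graph, $\mathcal E_p$ is finite if and only if $p=1$. On the trees of Theorem 4(a),

$$0\le\mathcal E_1-\big[\varepsilon(\log D+2)+\delta\big]\le8NV.$$

Under the hypotheses of Theorem 4(b), $\mathcal E_p$ equals $\min\{\sqrt{\varepsilon VK},\varepsilon V/g\}$ up to a factor $O(\log^3M)$ that does not depend on $p$.

**Remark 4.** If phase 2 is omitted in the proof of Theorem 4(a), no agent learns $\sigma$ before phase 3. Even a centralized causal controller therefore has worst-case mismatch at least $\delta(\log D+3)$ on these trees. As $NV/\delta\to0$, Rule 1 attains this value. In that limit, the exact price of not knowing the future is the factor $\log D+3$, and distributing the controller costs nothing further.

**Remark 5.** Theorem 4(b) uses sets whose orientation changes over time. Special families can behave better. For boxes with fixed axes, Theorem 2 applies to each coordinate and no margin is needed.

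## V. Illustrative Example

The following comparisons are analytical.

First, take a path with agents $0,\dots,D$, scalar parameters and $N=1$. Agent $0$ has $C_0=\{V/2\}$, and the others have $C_i=[-V,V]$. Exact synchronization is feasible, so $\delta=0$. Consider the saturated diffusive law

$$v_i=\operatorname{sat}_V\Big(\beta\sum_{j\in\mathcal N_i}(s_j-s_i)\Big),\qquad0<\beta\le\tfrac12,\quad i\ge1,$$

which is the simplest feedback associated with a quadratic coupling cost.

Its update map is order preserving and $s(1)\ge s(0)$, so all increments are nonnegative. Summing the law over the agents gives $\sum_{i\ge1}v_i\le\beta(s_0-s_1)$. If the mismatch is bounded, every agent has average increment $V/2$. Thus $E(\infty)\ge DV/(2\beta)\ge DV$.

For $D=1024$, the diffusive law has mismatch at least $1024V$. Rule 1 guarantees $20V$, and Rule 2 guarantees less than $50V$. These two guarantees hold for all sets that permit exact synchronization.

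Second, take two agents with $V=1$ cm per step, $N=5$ and $\delta=g=0$. With a scalar parameter, Rule 1 keeps the mismatch at most $50$ cm forever. With a planar parameter, each block in the proof of Theorem 4(b) adds at least $(NV/2)^2$ to the squared mismatch. Every protocol can therefore be driven beyond $3.5$ m within $10^5$ steps, although a centralized controller could have kept the two parameters identical.

## VI. Conclusions

This paper has bounded the synchronization error of self-triggered agents with private convex rate constraints, relative to a centralized planner that knows the future. A scalar parameter permits a logarithmic bound with no margin, and the bound is sharp up to an additive term on a family of trees. In higher dimensions, the worst-case error grows as the square root of time until it reaches a level inversely proportional to the margin. A coordinator built on tree embeddings attains this behavior up to polylogarithmic factors.

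The logarithmic gap for vector parameters remains open, as does the message size needed to attain the bound. The optimal dependence on network size for fixed polytopic sets, and the case of sets that depend on the parameter itself, are also not settled here.
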